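# Identification Beyond the Common Randomness Limit: Multiple-Antenna Slow Fading Channels with Many Correlated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification over $\ell$ uses of a multiple-input multiple-output (MIMO) slow fading channel with arbitrary state distribution and positive outage capacity. The terminals also observe $n$ samples of a finite-alphabet source with maximal correlation $0<\rho<1$. However large $n$ is, they can reliably generate only $O(\ell)$ uniform bits of common randomness. For sources with strictly positive joint distribution, we prove that the largest code size $N$ satisfies $\log\log N=\Theta(\ell+\log n\log\ell)$ for large $\ell$, uniformly in $n$. We also find the exact asymptotics $\log\log N\sim\log n\log\ell/\log(1/\rho^2)$ as $\ell\to\infty$. It holds for every source with $0<\rho<1$ if $\ell=o(\log\log n)$, and for the doubly symmetric binary source whenever $\ell=o(\log n\log\ell)$. As an application, we determine the exponent of the number of noisy shared bits needed for one-way equality testing of $k$-bit strings with $c$ bits of communication, for $c\to\infty$ and $c=o(\log k)$.

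## I. Introduction

Common randomness (CR) is the standard tool for building large identification codes. In identification, introduced by Ahlswede and Dueck [2], the receiver only has to decide whether one message of its choice was sent. With $k$ bits of CR and a short hash value, about $2^{2^k}$ messages can be identified [3]. Terminals that observe correlated sources can first generate CR, at the rate found by Ahlswede and Csiszár [4], and then hash. Identification with correlated sources was studied in [5], [6]. In some other models the identification and CR capacities differ; see [7], [8].

Ezzine, Wiese, Deppe and Boche [1] carried out this program for MIMO slow fading channels. They characterized the outage CR capacity and used it as a lower bound on the outage correlation-assisted identification capacity. Their model has one source sample per channel use. Under slow fading it is natural to separate the two resources. The coherence time limits the number $\ell$ of channel uses, whereas the $n$ source samples can be collected in advance. The CR obtainable from a noisy source saturates at $O(\ell)$ bits as $n$ grows. We ask what further samples are worth for identification.

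Work on communication complexity shows that they are worth something. Identification over a noiseless link is one-way equality testing. Bavarian, Gavinsky and Ito [9] showed that, with enough samples of any dependent pair, $k$-bit strings can be compared with constant communication. Canonne, Guruswami, Meka and Sudan [10] asked whether $O(\log k)$ samples suffice, as they do for perfect shared randomness by Newman's theorem. Kundu and Lalonde [11] answered this negatively: constant communication requires $k^{\Omega(1)}$ samples, even with noisy entanglement. They also gave a protocol with $\rho^{-6d}2^{O(d)}$ bits and $\rho^{-6d}2^{O(d)}k^{1/d}$ samples. With $c$ bits of communication, its exponent of $k$ is of order $1/\log c$. A converse that simply truncates the singular value decomposition of the source keeps all degrees up to order $c$, and gives only order $1/c$.

Our first contribution is the order of growth of the optimal code size for all $n$. For dependent sources with strictly positive joint distribution, positive outage capacity and large $\ell$,
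$$\log\log N=\Theta(\ell+\log n\,\log\ell).$$
Generating CR and hashing is therefore order-optimal exactly when $\log n=O(\ell/\log\ell)$.

Our second contribution is the exact coefficient $1/\log(1/\rho^2)$ of the second term as $\ell\to\infty$. We obtain it for the doubly symmetric binary source whenever that term dominates, and for every finite source with $0<\rho<1$ when $\ell=o(\log\log n)$. We do not determine the coefficient of $\ell$, so for $n=\ell$ our bounds match in order only.

Our third contribution concerns equality testing with strictly positive sources, for $c\to\infty$ and $c=o(\log k)$. We show that the exponent is of order $1/\log c$, even with interaction. For one-way protocols and noisy bits we find its exact constant.

As in the work of Han and Verdú [12], the converse counts output distributions. The counting rests on a construction that gradually exchanges one Brownian path for another. It combines several known ideas:

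- forward and backward stochastic integrals [13], [14];
- the approximation of the drift of a diffusion, as used for learning Gaussian mixtures [15];
- the trace argument of Arora, Barak and Steurer [16];
- the invariance principle [17], used in the manner of [18].

The direct part sharpens the analysis of the polynomial protocol of [11].

*Paper Outline:* Section II contains the model, the main results and an auxiliary covering theorem. Section III proves the main results, and Section IV proves the covering theorem. Section V treats equality testing. Section VI concludes.

*Notation:* Logarithms $\log$ are to base 2, while $\ln$ and $\exp$ are natural. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1$ is the $L^1$ norm. For a stochastic matrix $V$, we write $V^n$ for its memoryless extension, $\mu V^n$ for the output measure, and $V^n\varphi(x)=\sum_yV^n(y|x)\varphi(y)$. The integral of $\varphi$ under $\nu$ is $\nu(\varphi)$. The letter $A$ denotes a constant that may change from line to line. It depends only on fixed parameters (source, channel, $\eta,\lambda,\varepsilon,\kappa'$), and never on $n$, $\ell$ or $c$.

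## II. System Model, Definitions and Results

### A. System Model

The sender observes $X^n$ and the receiver observes $Y^n$. The pairs $(X_i,Y_i)$ are i.i.d. with law $P_{XY}$ on finite alphabets $\mathcal X,\mathcal Y$, and both marginals have full support. We write $V=P_{Y|X}$. The source is called *positive* if $P_{XY}(x,y)>0$ for all $x,y$.

The sender uses the channel
$$\boldsymbol z_i=\mathbf G\boldsymbol t_i+\boldsymbol\xi_i,\quad i=1,\dots,\ell,\qquad \sum_{i=1}^{\ell}|\boldsymbol t_i|^2\le \ell P .$$
The noise vectors are i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2\mathbf I_{N_R})$. The state $\mathbf G\in\mathbb C^{N_R\times N_T}$ has an arbitrary distribution, and only the receiver knows its realization. State, noise and source are independent.

Fix $0\le\eta<1$, and let $C_\eta$ be the $\eta$-outage capacity characterized in [1]. We only need its operational meaning. For $R<C_\eta$, $\theta>0$ and large $\ell$, some transmission code of rate at least $R$ has maximum error at most $\theta$ on a set of states of probability at least $1-\eta$.

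### B. Definitions and Main Results

Fix $0<\lambda<1/2$.

**Definition 1.** A correlation-assisted identification code of size $N$ assigns to every $m\in\{1,\dots,N\}$ a stochastic encoder, which maps $X^n$ to an admissible channel input, and a test based on $(\mathbf G,Y^n,\boldsymbol z^\ell)$. Let $\alpha_{\mathbf g}(m,m')$ be the probability that test $m'$ accepts when $m$ is sent in state $\mathbf g$. The state $\mathbf g$ is *good* if
$$\alpha_{\mathbf g}(m,m)\ge1-\lambda\quad\text{and}\quad \alpha_{\mathbf g}(m,m')\le\lambda\qquad\text{for all }m\ne m'.$$
We denote by $N(n,\ell)$ the largest size of a code for which $\mathbf G$ is good with probability at least $1-\eta$.

**Remark 1.** Unlike the definition in [1], this one averages the errors over the source, allows local randomness, and uses one outage event for both kinds of error.

**Definition 2.** The maximal correlation $\rho$ is the maximum of $\mathbb E[u(X)v(Y)]$ over functions of mean zero and variance one. The constant $\kappa=\kappa(V)$ is the largest squared maximal correlation between input and output of $V$, over all input distributions.

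Clearly $\rho^2\le\kappa$. On strictly positive matrices, $\kappa$ is continuous and smaller than one, by compactness. For the doubly symmetric binary source with crossover probability $p$, we have $\kappa=\rho^2=(1-2p)^2$.

**Theorem 1.** *Let $C_\eta>0$, and let the source be positive with $\rho>0$. For every $\varepsilon>0$ and $\kappa'\in(\kappa,1)$ there are $A$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and $n\ge2$,*
$$(1-\varepsilon)\left[\ell C_\eta+\frac{\log n\,\log\ell}{\log(1/\rho^2)}\right]\le\log\log N(n,\ell)\le A(\ell+\log n)+\frac{\log n\,\log\ell}{\log(1/\kappa')}.\tag{1}$$
*In particular, $\log\log N(n,\ell)=\Theta(\ell+\log n\log\ell)$ in this range.*

**Corollary 1.** *Suppose in addition that $\kappa=\rho^2$, as for the doubly symmetric binary source. If $\ell\to\infty$ and $\ell=o(\log n\log\ell)$, then*
$$\log\log N(n,\ell)=(1+o(1))\,\frac{\log n\,\log\ell}{\log(1/\rho^2)}.\tag{2}$$

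With more samples, neither positivity nor $\kappa=\rho^2$ is needed.

**Theorem 2.** *Let $C_\eta>0$ and $0<\rho<1$. If $\ell\to\infty$ and $\ell=o(\log\log n)$, then (2) holds.*

The right-hand side of (2) does not depend on the power, the numbers of antennas, the state distribution, $\eta$ or $\lambda$.

**Remark 2.** CR behaves differently. If $\rho<1$, there is an $s<1$ with $I(K;Y^n)\le s\,I(K;X^n)$ for all $n$ and all $K$ generated by the sender [19], [20]. Suppose that $K$ is uniform and, outside outage, is recovered with error at most a fixed $\alpha<1-s$. Fano's inequality, applied in a non-outage state of bounded norm, gives $(1-\alpha-s)H(K)\le A\ell$ for every $n$.

### C. Auxiliary Result

Let $\mathcal M(n,c,\varepsilon)$ be the least number of $L^1$ balls of radius $\varepsilon$ that cover the set
$$\{\mu V^n:\ \mu\text{ is a distribution on }\mathcal X^n,\ \mu\le2^cP_X^n\}.$$

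**Theorem 3.** *Fix $\varepsilon,\kappa'\in(0,1)$, and put $d(c)=\log c/\log(1/\kappa')$. There is an $A$ such that, for all $n,c\ge2$:*

*(a) if the source is positive and $\kappa<\kappa'$, then $\log\mathcal M(n,c,\varepsilon)\le2^{Ac}\,n^{d(c)+A}$;*

*(b) if $0<\rho^2<\kappa'$, then $\log\mathcal M(n,c,\varepsilon)\le2^{2^{Ac}}\,n^{d(c)+A}$.*

## III. Proof of Theorems 1 and 2

### A. Direct Proof

We prove the lower bound in (1) for every source with $0<\rho<1$. The inner code uses polynomials of degree $d$ as in [11], with a rounding step that has no bias.

**Lemma 1.** *For every $\theta>0$ there is an $A_0$ with the following property. Let $s\ge d\ge1$ and $r\ge A_0\rho^{-2d}$ be integers. With $rds$ samples and $A_0r$ noiseless bits, one can identify at least $\frac12\exp(s^d/8)$ messages with both errors at most $\theta$.*

*Proof.* Let $u,v$ attain $\rho$, and arrange $ds$ samples in a $d\times s$ array. For a sign vector $\omega$ indexed by $I\in\{1,\dots,s\}^d$, put
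$$p_\omega=s^{-d/2}\sum_I\omega_I\prod_{j=1}^du(X_{j,I_j}),\qquad q_\omega=s^{-d/2}\sum_I\omega_I\prod_{j=1}^dv(Y_{j,I_j}).$$
Then $\mathbb Ep_\omega^2=1$ and $\mathbb E[p_\omega q_{\omega'}]=\rho^ds^{-d}\langle\omega,\omega'\rangle$.

The average of $\mathbb Ep_\omega^4$ over all $\omega$ is at most
$$3\,\mathbb E\prod_{j=1}^d\Big(\frac1s\sum_{i=1}^su(X_{j,i})^2\Big)^2=3\Big(1+\frac{\operatorname{Var}u(X)^2}{s}\Big)^d\le A,$$
and the same holds for $q_\omega$. Hence at least half of all $\omega$ satisfy $\mathbb Ep_\omega^4+\mathbb Eq_\omega^4\le A$.

By Hoeffding's inequality, each $\omega$ has $\langle\omega,\omega'\rangle>s^d/2$ for at most a fraction $\exp(-s^d/8)$ of all $\omega'$. A greedy choice therefore gives at least $\frac12\exp(s^d/8)$ vectors with bounded fourth moments and pairwise inner products at most $s^d/2$. These are the messages.

The sender evaluates $p_\omega$ on $r$ disjoint arrays. She rounds each value at random to a neighboring integer, preserving its mean, and obtains $k_1,\dots,k_r$. Since $\mathbb E|k_i|\le2$, we have $\sum_i|k_i|\le4r/\theta$ with probability at least $1-\theta/2$. There are at most $2^{Ar}$ such integer vectors. She sends her vector if it is one of them, and zero otherwise.

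The test for $\omega'$ accepts if $\frac1r\sum_ik_iq_{\omega'}^{(i)}\ge\frac34\rho^d$, where $q^{(i)}_{\omega'}$ is evaluated on the $i$th array. For the untruncated vector, this statistic has mean $\rho^d$ if $\omega'=\omega$, and mean at most $\rho^d/2$ otherwise. Its variance is at most $A/r$. Chebyshev's inequality bounds the remaining error by $A\rho^{-2d}/r\le\theta/2$. ∎

Take $\theta=\lambda/3$ and $r=\lfloor\ell/\log\ell\rfloor$. Let $d$ be the largest integer with $A_0\rho^{-2d}\le r$, so that $d=(1+o(1))\log\ell/\log(1/\rho^2)$. We choose an inner code of size $N_0$ that uses $o(\ell)$ bits.

- If $n\ge\ell^3$, we apply Lemma 1 with $s=\lfloor n/(rd)\rfloor$. Then $\log\log N_0\ge d\log n-o(\ell)$.
- If $n<\ell^3$, then $d\log n=o(\ell)$. The same inequality holds for the code that simply transmits one of $N_0=\lceil2^{6/\lambda}\rceil$ messages.

We now apply the construction of [3]. Let $0<R<C_\eta$ and $M=\lfloor2^{\ell R}\rfloor$. A word in $\{1,\dots,N_0\}^M$ agrees in at least $\theta M$ positions with at most $2^MN_0^{(1-\theta)M}$ words. So there are at least $2^{-M}N_0^{\theta M}\ge N_0^{\theta M/2}$ words that pairwise agree in fewer than $\theta M$ positions. They are the final messages.

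The sender picks a position uniformly at random. She transmits it together with the inner codeword for her letter at that position. The receiver applies the inner test for his own letter at that position.

The transmission rate is $R+o(1)$. Outside a set of states of probability at most $\eta$, the transmission error can thus be made at most $\theta$, and both identification errors are at most $3\theta=\lambda$. Therefore
$$\log\log N(n,\ell)\ge\ell R+d\log n-o(\ell),$$
uniformly in $n$. This is the required lower bound.

### B. Converse Proof

**Lemma 2.** *Let $\mathcal T$ have at most $2^c$ elements. Let $P_1,\dots,P_N$ be distributions on $\mathcal T\times\mathcal Y^n$ of the form $P_m(t,\cdot)=\mu_{m,t}V^n$, where $0\le\mu_{m,t}\le P_X^n$. If their pairwise $L^1$ distances are at least $5\varepsilon$, then*
$$\log N\le2^c\Big[\log(1+2^c/\varepsilon)+\log\mathcal M\big(n,c+\log(1/\varepsilon),\varepsilon\big)\Big].$$

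*Proof.* For each $t$, record the mass of $\mu_{m,t}$, rounded down to a multiple of $\varepsilon2^{-c}$. If the result is nonzero, the normalized measure is at most $(2^c/\varepsilon)P_X^n$. In that case, also record a ball of the cover that contains its output distribution. This record determines $P_m$ within distance $2\varepsilon$. Different $m$ therefore have different records. ∎

It remains to replace the fading channel by a noiseless link with $O(\ell)$ bits, without adding shared randomness.

Choose $g_0$ with $\mathbb P[\|\mathbf G\|\le g_0]>\eta$. Every code in Definition 1 has a good state of norm at most $g_0$; fix one. In this state, the laws of $(Y^n,\boldsymbol z^\ell)$ for different messages are at distance at least $2(1-2\lambda)$. After scaling, the channel output given the input has the density $p_u$ of $\mathcal N(u,2\mathbf I_D)$, where $D=2N_R\ell$ and $|u|^2\le A\ell$.

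Let $\gamma$ be the standard Gaussian density on $\mathbb R^D$, and draw $w_1,\dots,w_K$ independently from it. Then
$$\hat p_u(z)=\frac1K\sum_{t=1}^K\frac{\gamma(w_t-u)}{\gamma(w_t)}\,\gamma(z-w_t)$$
has mean $p_u(z)$. Bounding the variance and evaluating the Gaussian integrals gives
$$\mathbb E\|\hat p_u-p_u\|_1\le\frac1{\sqrt K}\int\Big(\int\frac{\gamma(w-u)^2}{\gamma(w)}\gamma(z-w)^2dw\Big)^{1/2}dz=\frac{e^{|u|^2/2}\,3^{D/4}}{\sqrt K}.$$
Normalizing $\hat p_u$ to mass one at most doubles this error.

The normalized density can be generated over a noiseless link. The sender draws $t$ with probability proportional to $\gamma(w_t-u)/\gamma(w_t)$, and the receiver adds standard Gaussian noise to $w_t$.

Take $K=2^c$ with $c=\lceil A\ell\rceil$. For some choice of the $w_t$, the error averaged over the messages and their inputs is at most $(1-2\lambda)/4$. At least half of the messages then have error at most $(1-2\lambda)/2$. By data processing, their laws of $(t,Y^n)$ are at pairwise distance at least $1-2\lambda$. These laws have the form required in Lemma 2.

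Combining Lemma 2 with Theorem 3(a) gives the upper bound in (1). Combining it with Theorem 3(b) gives, for every $\kappa'\in(\rho^2,1)$,
$$\log\log N(n,\ell)\le2^{A\ell}+A\log n+\frac{\log n\,\log\ell}{\log(1/\kappa')}.$$
Under the assumptions of Theorem 2, the first two terms are negligible. Letting $\kappa'\downarrow\rho^2$ proves Theorem 2. Corollary 1 follows from (1) in the same way. ∎

## IV. Proof of Theorem 3

We use the general hypercontractivity theorem [21, Ch. 10]. Consider a product of finite probability spaces, each with all atoms of probability at least $p$. Let $T_s$ be the Markov operator that keeps each coordinate with probability $s$ and resamples it otherwise. Then
$$\|T_sf\|_2\le\|f\|_{1+u}\qquad\text{if }0<u<1\text{ and }s^2\le pu.\tag{3}$$
Moreover, $\|f\|_3\le A^D\|f\|_2$ for functions of degree at most $D$, where $A$ depends only on $p$.

### A. Proof of Theorem 3 for Positive Sources

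For each $\mu$ and each test $\varphi:\mathcal Y^n\to[0,1]$, we construct a distribution with a short description that passes $\varphi$ almost as well as $\mu V^n$ does. To this end, we represent the source by a Brownian path and gradually replace that path by a new one. The new path is pushed along an approximate gradient of the acceptance probability. A mean square gradient error of order $1/c$ turns out to be harmless, and this determines the exponent $d(c)$.

**1) A Gaussian representation.** Partition $\mathbb R$ into intervals $I_x$ of standard Gaussian measure $P_X(x)$. For a standard Brownian motion $B$ and $0<a<1$, define $X$ and $X'$ by $B_a/\sqrt a\in I_X$ and $B_1\in I_{X'}$. Let $\Lambda$ be the transition matrix from $X$ to $X'$. Let $\Omega$ be the stochastic matrix on $\mathcal Y$ that replaces a letter by a uniform one with probability $\delta>0$. Put
$$V'=\Lambda^{-1}V\Omega^{-1}.$$
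Its rows sum to one, and $V'\to V$ as $a\to1$ and $\delta\to0$. We can therefore fix $a,\delta$ so that all entries of $V'$ are at least some $p>0$, and $\kappa(V')\le\kappa_0$ for some $\kappa_0\in(0,\kappa')$. We also fix $b\in(a,1)$.

For $v\in[0,b]$ and $\xi\in\mathbb R$, let
$$h_v(y|\xi)=\sum_x\mathbb P[B_1\in I_x\mid B_v=\xi]\,V'(y|x).$$
For a test $\varphi$ and $\xi\in\mathbb R^n$, put
$$\Phi(v,\xi)=(h_v^n\,\Omega^n\varphi)(\xi)\in[0,1],\qquad\Gamma(v,\xi)=\nabla_\xi\Phi(v,\xi).$$
Then $\partial_v\Phi+\frac12\Delta\Phi=0$. Since $\Lambda V'\Omega=V$, an $n$-dimensional Brownian motion satisfies
$$\mathbb E[\Phi(a,B_a)\mid X^n=x]=V^n\varphi(x).\tag{4}$$

**Lemma 3.** *We have $\Gamma(v,\xi)=\Theta(v,\xi)\,(h_v^nF)(\xi)$, where the matrix $\Theta$ does not depend on $\varphi$ and has operator norm at most $A$, and $F:\mathcal Y^n\to\mathbb R^{n|\mathcal Y|}$ satisfies $|F|\le A$. In particular, $|\Gamma|\le A_1$ for a constant $A_1$. Moreover, $\Gamma$ is $An^2$-Lipschitz in $(v,\xi)$.*

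*Proof.* Fix $y\in\mathcal Y^n$, let $Z\sim\Omega^n(\cdot|y)$, and put $f_i(w)=\mathbb E[\varphi(Z)\mid Z_i=w]$. For a fixed letter $w_0$, define
$$F_{i,w}(y)=(1-\delta)\big(f_i(w)-f_i(w_0)\big).$$
This is the change of $\Omega^n\varphi$ when $y_i$ is switched from $w_0$ to $w$, and it does not depend on $y_i$. Since $\sum_w\partial_\xi h_v(w|\xi_i)=0$,
$$\partial_i\Phi(v,\xi)=\sum_w\partial_\xi h_v(w|\xi_i)\,(h_v^nF_{i,w})(\xi).$$
This defines a block-diagonal matrix $\Theta$. Its entries are bounded because $v\le b<1$.

The variables $f_i(Z_i)-\mathbb E\varphi(Z)$ are projections of $\varphi(Z)$ onto mutually orthogonal subspaces. Their variances therefore sum to at most one. Every value of $Z_i$ has probability at least $\delta/|\mathcal Y|$, so $|F(y)|\le A$.

Finally, differentiating the product $h_v^n$ gives $|\partial_i\partial_j\Phi|\le A$ and $|\partial_v\partial_i\Phi|\le An$. ∎

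**2) Approximating the gradient under a given law.**

**Lemma 4.** *Let $v\in[0,b]$, let $R$ be a product probability measure on $\mathbb R^n$, and let $q\ll R$ be a probability measure with $\int(dq/dR)^2dR\le2^L$. Let $2^{-L}\le\tau\le1/2$. There is a set $\mathcal A$ of maps $\mathbb R^n\to\mathbb R^n$, each bounded in norm by $A_1$, with*
$$\log|\mathcal A|\le2^{AL}\,n^{1+\log(1/\tau)/\log(1/\kappa')},$$
*such that for every test $\varphi$ some $g\in\mathcal A$ satisfies $\int|\Gamma(v,\cdot)-g|^2dq\le A\tau$. The constant $A$ does not depend on $v,R,q,L,\tau$.*

*Proof.* Put
$$q'=\big(1+\min\{dq/dR,\,2^L/\tau\}\big)R,\qquad M=2^{2L+1}.$$
Then $R\le q'\le MR$, and $q'$ has mass at most 2. By Markov's inequality, $q\le q'$ outside a set of $q$-measure at most $\tau$.

Let $\nu=q'h_v^n$ and $\pi=Rh_v^n$, so that $\pi\le\nu\le M\pi$. The map $H:f\mapsto h_v^nf$ is a contraction from $L^2(\nu)$ to $L^2(q')$, and $K=H^*H$ is a self-adjoint Markov operator. Let $K_0$ be the same operator built from $R$ and $\pi$. Comparing kernels gives $Kf\le MK_0f$ for $f\ge0$.

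The operator $K_0$ is a tensor product of reversible kernels $K_i$ on $\mathcal Y$, with stationary laws $\pi_i\ge p$. The channel $h_v$ factors through $V'$, so the nontrivial eigenvalues of $K_i$ lie in $[0,\kappa_0]$. The spectral expansion yields
$$K_i^j(y,y')\ge(1-s)\,\pi_i(y'),\qquad s=\kappa_0^j/p.$$
Fix a constant $j$ so large that $2s^2/p\le\theta:=(\kappa')^{2j}$. Then $K_0^j$ is the composition of $T_s$ with a Markov operator that preserves $\pi$. By (3) with $u=s^2/p$, and by Hölder's inequality, every $f\ge0$ with $\pi(f)\le1$ satisfies
$$\|K^jf\|_{L^2(\pi)}\le M^j\|f\|_{L^{1+u}(\pi)}\le M^j\max\{1,\|f\|_{L^2(\pi)}\}^{\theta}.$$

We iterate this inequality $r=\lceil\log n/\log(1/\theta)\rceil$ times, starting from $f_y=\mathbf 1_y/\nu(y)$. All iterates have $\nu$-integral one, hence $\pi$-integral at most one. Since $\log\|f_y\|_{L^2(\pi)}\le n\log(1/p)$ and $\theta^r\le1/n$, we obtain $\|K^{jr}f_y\|_{L^2(\pi)}\le2^{AL}$. Consequently,
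$$\operatorname{tr}K^{2jr}=\sum_y\nu(y)\,\|K^{jr}f_y\|^2_{L^2(\nu)}\le2^{AL}.$$
Let $\mathcal E$ be the span of the eigenfunctions of $K$ with eigenvalue above $\tau$. Then
$$\dim\mathcal E\le\tau^{-2jr}\,2^{AL}\le2^{AL}\,n^{\log(1/\tau)/\log(1/\kappa')}.$$

Project every component of the function $F$ from Lemma 3 onto $\mathcal E$, and call the result $\bar F$. Then
$$\|H(F-\bar F)\|_{L^2(q')}^2\le\tau\|F\|^2_{L^2(\nu)}\le A\tau.$$
The function $\bar F$ lies in a ball of radius $A$ in a Euclidean space of dimension $n|\mathcal Y|\dim\mathcal E$. Choose a $\sqrt\tau$-net of this ball with at most $(A/\tau)^{n|\mathcal Y|\dim\mathcal E}$ points. For each net point $\hat F$, project $\Theta H\hat F$ pointwise onto the ball of radius $A_1$. These maps form $\mathcal A$.

The projection does not increase the distance to $\Gamma$. The set on which $q\le q'$ fails contributes at most $4A_1^2\tau$ to the error. ∎

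**3) Exchanging the Brownian path.**

**Lemma 5.** *There are $L\le A(c+\log n)$ and a set $\mathcal Q$ of distributions on $\mathcal Y^n$ with the following properties.*

1. *$\log|\mathcal Q|\le2^{Ac}n^{d(c)+A}$.*
2. *Every $\nu\in\mathcal Q$ satisfies $\sum_y\nu(y)^2/P_Y^n(y)\le2^L$.*
3. *For every distribution $\mu\le2^cP_X^n$ and every test $\varphi$, some $\nu\in\mathcal Q$ satisfies $\nu(\varphi)\ge\mu V^n(\varphi)-7\varepsilon$.*

*Proof.* Put $\beta=(c+\ln(1/\varepsilon))/\varepsilon$.

*Step 1: An exponential identity.* Under a reference measure $\mathbb P_0$, let $U,U'$ be independent $n$-dimensional Brownian motions on $[0,1]$. Define
$$O_t=\sqrt a\,(U_1-U_t),\qquad O'_t=\sqrt b\,U'_t,\qquad v_t=a+(b-a)t.$$
Let $\Phi_t$ and $\Gamma_t$ be the values of $\Phi$ and $\Gamma$ at $(v_t,O_t+O'_t)$. We claim that
$$\Phi_t-\Phi_0=\sqrt b\int_0^t\Gamma_s\cdot dU'_s-\sqrt a\int_0^t\Gamma_s\cdot\overleftarrow{dU}_s.\tag{5}$$
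The first integral is a forward Itô integral given $U$. The second is a backward Itô integral given $U'$.

To see this, put $\Psi(s,t)=\Phi(a(1-s)+bt,\,O_s+O'_t)$ for $s\ge t$. On an interval $[t',t'']$ of a partition, move from $(t',t')$ to $(t'',t')$ and then to $(t'',t'')$. By the heat equation and Itô's formula, the first increment of $\Psi$ is exactly $-\sqrt a$ times a backward integral of the gradient. The second is exactly $\sqrt b$ times a forward integral of it. The gradient is bounded and continuous. By the Itô isometry, the two sums converge in $L^2$ to the integrals in (5) as the mesh tends to zero.

Write $S_t=\int_0^t|\Gamma_s|^2ds$. For each fixed $t$, the stochastic exponential of $\beta\sqrt a$ times the backward integral has mean one. By (5),
$$\mathbb E_0\exp\Big(\beta\sqrt b\int_0^t\Gamma_s\cdot dU'_s-\beta(\Phi_t-\Phi_0)-\frac{a\beta^2}2S_t\Big)=1.\tag{6}$$

*Step 2: Change of measure.* Let $\hat\Gamma$ be a bounded process, progressively measurable for the filtration generated by all of $U$ and the past of $U'$. It will be chosen in Step 3. Put
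$$\hat S_t=\int_0^t|\hat\Gamma_s|^2ds,\qquad E_t=\int_0^t|\Gamma_s-\hat\Gamma_s|^2ds.$$
Let $X^n$ be read off from $O_0/\sqrt a$ by means of the intervals $I_x$. Define
$$\frac{d\mathbb P}{d\mathbb P_0}=\frac{\mu(X^n)}{P_X^n(X^n)}\exp\Big(\beta\sqrt b\int_0^1\hat\Gamma_s\cdot dU'_s-\frac{b\beta^2}2\hat S_1\Big).$$
By (4), $\mathbb E\Phi_0=\mu V^n(\varphi)$. By Girsanov's theorem, $\tilde U_t=U'_t-\beta\sqrt b\int_0^t\hat\Gamma_s\,ds$ is a Brownian motion under $\mathbb P$, given $U$.

Subtracting the Girsanov exponent at time $t$ from the exponent in (6) leaves
$$Z_t=-\beta(\Phi_t-\Phi_0)+\frac{\beta^2}2\big((b-a)S_t-bE_t\big)+M_t,\tag{7}$$
where $M_t=\beta\sqrt b\int_0^t(\Gamma_s-\hat\Gamma_s)\cdot d\tilde U_s$. Since $\mu\le2^cP_X^n$, identity (6) gives
$$\mathbb E\,e^{Z_t}\le2^c.\tag{8}$$

*Step 3: Choice of the drift.* With large constants $A_2$ and $A_3$, put
$$\tau=\frac{\varepsilon^2}{A_2\beta},\qquad m=\lceil A_3n^5c^3\rceil,\qquad L_0=\frac{20(\beta+\ln m)}{b-a},\qquad L=2(L_0+1).$$
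We take $A_3$ so large that $\beta^2A_1^2\le m$ and $2^{-L}\le\tau$.

Let $t_k=k/m$. Round each coordinate of $O_{t_k}$ to the nearest point of $m^{-1}\mathbb Z\cap[-m,m]$, and call the result $\hat O_k$. We call $(\hat O_0,\dots,\hat O_{m-1})$ the *seed*.

Let $\zeta$ be the first grid time at which $\beta^2\hat S_t\ge L_0$, with $\zeta=1$ if there is none. For $t_k\le t<t_{k+1}$, set
$$\hat\Gamma_t=\mathbf 1\{t_k<\zeta\}\;g_k(\hat O_k+O'_{t_k}),$$
where the maps $g_k$ are bounded by $A_1$. Then $\beta^2\hat S_1\le L_0+1$ always. Given $U$, the Girsanov density thus has second moment at most $e^{L_0+1}\le2^L$.

For each seed, we choose the maps $g_k$ recursively. The law $q_k$ of $\hat O_k+O'_{t_k}$ given $U$ depends only on the seed and on $g_0,\dots,g_{k-1}$. It satisfies the assumption of Lemma 4 with $R=\mathcal N(\hat O_k,bt_k\mathbf I_n)$. That lemma, with $v=v_{t_k}$, provides a set $\mathcal A$ which also depends only on the seed and on $g_0,\dots,g_{k-1}$. We choose $g_k\in\mathcal A$ with
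$$\int|\Gamma(v_{t_k},\cdot)-g_k|^2dq_k\le A\tau.$$

Next we bound the discretization error. The law of $U$ under $\mathbb P$ has density at most $2^c$ with respect to its law under $\mathbb P_0$. A function of $U$ that is standard Gaussian under $\mathbb P_0$ therefore has fourth moment at most $Ac^2$ under $\mathbb P$. Rounding a number $x$ changes it by at most $(1+x^2)/m$. For $t_k\le t<t_{k+1}$, it follows that
$$\mathbb E|O_t-\hat O_k|^2+\mathbb E|O'_t-O'_{t_k}|^2\le Anc^2/m.$$
The Lipschitz bound of Lemma 3 now gives $\mathbb EE_\zeta\le A\tau+An^5c^2/m$. Here $A$ does not depend on $A_2$ or $A_3$. Choosing first $A_2$ and then $A_3$ large, we obtain
$$\mathbb E[\beta E_\zeta]\le\varepsilon^2.\tag{9}$$

*Step 4: The acceptance probability is preserved.* Each of the following four events fails with probability at most $\varepsilon$:
$$\beta E_\zeta\le\varepsilon,\qquad|M_\zeta|\le\beta\varepsilon,\qquad Z_1\le\beta\varepsilon,\qquad\max_{1\le k\le m}Z_{t_k}\le\beta\varepsilon+\ln m.$$
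For the first, use (9). For the second, use $\mathbb EM_\zeta^2\le\beta\varepsilon^2$ and $\beta\ge1/\varepsilon$. The last two follow from (8) and the definition of $\beta$.

Suppose that all four events hold. Then (7) gives $(b-a)\beta^2S_\zeta/2\le4\beta+\ln m$. Hence
$$\beta^2\hat S_\zeta\le2\beta^2S_\zeta+2\beta^2E_\zeta<L_0.$$
So the drift was never switched off, and $\zeta=1$. Applying (7) at $t=1$ yields $\Phi_1-\Phi_0\ge-3\varepsilon$. Since $\Phi$ takes values in $[0,1]$,
$$\mathbb E\Phi_1\ge\mu V^n(\varphi)-7\varepsilon.\tag{10}$$

*Step 5: The set $\mathcal Q$.* Consider all seeds and all sequences $g_0,\dots,g_{m-1}$ taken from the successive sets $\mathcal A$. Each such choice determines a law of $O'_1$. Pass this law through $h_b^n$ and $\Omega^n$, and let $\mathcal Q$ be the set of resulting distributions. It depends neither on $\mu$ nor on $\varphi$.

There are $(2m^2+1)^{nm}$ seeds, $L\le A(c+\log n)$, and $\log(1/\tau)\le\log c+A$. So Lemma 4 gives property 1. Without drift, the resulting distribution is $P_Y^n$, and data processing gives property 2. Finally, $O_1=0$, so $\mathbb E\Phi_1$ is an average over the seeds of values $\nu(\varphi)$ with $\nu\in\mathcal Q$. Thus (10) gives property 3. ∎

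**4) Completion of the proof of part (a).** Fix $\mu$. By property 3 and the minimax theorem, there is one mixture $\bar\nu$ of elements of $\mathcal Q$ with $\bar\nu(\varphi)\ge\mu V^n(\varphi)-7\varepsilon$ for all tests. Hence $\|\bar\nu-\mu V^n\|_1\le14\varepsilon$.

Following Maurey's sampling argument, draw $K=\lceil2^L/\varepsilon^2\rceil$ components of the mixture independently. By property 2 and the Cauchy–Schwarz inequality, their average has expected distance at most $(2^L/K)^{1/2}\le\varepsilon$ from $\bar\nu$. Therefore
$$\mathcal M(n,c,15\varepsilon)\le|\mathcal Q|^K.$$
Replacing $\varepsilon$ by $\varepsilon/15$ proves part (a). ∎

### B. Extension of the Proof to Arbitrary Sources

Choose $\gamma\in(\rho,1)$ such that $\rho_1=\rho/\gamma$ satisfies $\rho_1^2<\kappa'$. We reduce part (b) to part (a) for the doubly symmetric binary source with correlation $\rho_1$.

Append to $Y$ an independent uniform variable on $\mathcal X$. This changes neither $\rho$ nor the distances between output distributions. Put $r=|\mathcal X|-1$. The singular value decomposition then gives an orthonormal basis $u_0=1,u_1,\dots,u_r$ of $L^2(P_X)$ and orthonormal functions $v_0=1,v_1,\dots,v_r$ in $L^2(P_Y)$ with
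$$\mathbb E[u_j(X)\mid Y]=s_jv_j(Y),\qquad s_0=1,\qquad 0\le s_j\le\rho\ \ (j\ge1).$$
For $\alpha\in\{0,\dots,r\}^n$, let $u_\alpha,v_\alpha,s_\alpha$ be the corresponding products. Let $|\alpha|$ count the nonzero entries.

If $\mu$ has density $f=\sum_\alpha f_\alpha u_\alpha\in[0,2^c]$, then $\mu V^n$ has density $F=\sum_\alpha f_\alpha s_\alpha v_\alpha$. With $\iota=2^{-A_4c}$, define the set of influential coordinates
$$J=\Big\{i:\sum_{\alpha:\alpha_i\ne0}\gamma^{2|\alpha|}f_\alpha^2>\iota\Big\}.$$
Since $\sup_kk\gamma^{2k}<\infty$, we have $|J|\le A4^c/\iota$.

The next lemma is the invariance principle of [17], applied outside $J$ only.

**Lemma 6.** *Let $G=\sum_\alpha g_\alpha\prod_{i\in J}v_{\alpha_i}(Y_i)\prod_{i\notin J}z_{i,\alpha_i}$, where $z_{i,0}=1$. Suppose that*
$$\sum_\alpha\gamma^{-2|\alpha|}g_\alpha^2\le4^c,\qquad\sum_{\alpha:\alpha_i\ne0}g_\alpha^2\le4\iota\quad(i\notin J).$$
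*Consider three choices for the variables $z_{i,j}$, $j\ge1$: the values $u_j(X_i)$, the values $v_j(Y_i)$, or independent uniform signs. If the constant $A_4$ is large enough, then for every 1-Lipschitz $\psi$ the three values of $\mathbb E\psi(G)$ differ by at most $\varepsilon$.*

*Proof.* Delete all terms of degree above $D=\lceil Ac\rceil$. For each choice, this changes $G$ by at most $\gamma^D2^c\le\varepsilon/8$ in $L^2$. Replace $\psi$ by a smooth function within uniform distance $\varepsilon/8$ whose third derivative is at most $A$ in absolute value.

Now exchange the variables one coordinate $i\notin J$ at a time. The three systems have the same first and second moments. By Taylor's formula and hypercontractivity, one exchange costs at most $A^D\|G_i\|_2^3$, where $G_i$ collects the terms with $\alpha_i\ne0$. The total cost is at most $A^D\cdot2\sqrt\iota\cdot D4^c$, which is below $\varepsilon/2$ for large $A_4$. ∎

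We mark by a star the version of a polynomial in which signs are substituted outside $J$. Let
$$g=\sum_\alpha f_\alpha\prod_{i\in J}s_{\alpha_i}v_{\alpha_i}(Y_i)\prod_{i\notin J,\ \alpha_i\ne0}\gamma\,u_{\alpha_i}(X_i).$$
It arises from $f$ by conditional expectation given $Y_i$ on $J$ and by $T_\gamma$ outside $J$. Thus $g\in[0,2^c]$. Apply Lemma 6 with $\psi$ equal to the distance from $[0,2^c]$. It shows that $g^*$ is within $\varepsilon$ in $L^1$ of its truncation $\bar g$ to that interval.

Let $T'$ be the operator that adds independent noise of correlation $s_j/\rho$ to each sign $z_{i,j}$. Then $F^*=T_{\rho_1}T'g^*$, where $T_{\rho_1}$ acts on each sign. Both operators are $L^1$ contractions. With $\tilde g=T'\bar g$, we get
$$\|F^*-T_{\rho_1}\tilde g\|_1\le\varepsilon,\qquad0\le\tilde g\le2^c,\qquad\mathbb E\tilde g\le2.$$

We now attach a record to $\mu$. It contains $J$ and, for each value $y_J$ of $(Y_i)_{i\in J}$, the mean of $\tilde g(y_J,\cdot)$ rounded down to a multiple of $\varepsilon$. If this number is nonzero, the normalized function $\tilde g(y_J,\cdot)$ is a density on at most $rn$ signs and is bounded by $2^c/\varepsilon$. In that case, we also record a ball of radius $\varepsilon$ that contains its image under $T_{\rho_1}$. The ball is taken from the cover in part (a) for the binary source, which has $\kappa=\rho_1^2<\kappa'$.

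The record determines $F^*$ within $4\varepsilon$. If two distributions have the same record, their output densities $F_1,F_2$ satisfy $\|F_1^*-F_2^*\|_1\le8\varepsilon$. Lemma 6, applied to $F_1-F_2$ with $\psi=|\cdot|$, gives $\|F_1-F_2\|_1\le9\varepsilon$.

There are at most $(n+1)^{2^{Ac}}$ sets $J$, and at most $2^{2^{Ac}}$ values $y_J$ for each. By part (a), the logarithm of the number of records is at most $2^{2^{Ac}}n^{d(c)+A}$. Replacing $\varepsilon$ by $\varepsilon/9$ proves part (b). ∎

## V. Application: Equality Testing with Noisy Shared Randomness

### A. Definitions

Two parties hold $k$-bit strings and must decide whether the strings are equal, with worst-case error at most $\lambda<1/2$. They have private randomness, observe $X^n$ and $Y^n$ respectively, and communicate at most $c$ bits in total.

**Definition 3.** Let $n_\to(k,c)$ be the least $n$ for which this is possible with a single message. Let $n_\leftrightarrow(k,c)$ be the least $n$ when any number of rounds is allowed.

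Private randomness alone suffices once $c$ is a large multiple of $\log k$. We therefore consider $c=o(\log k)$.

### B. The Tradeoff Between Communication and Samples

**Theorem 4.** *Let the source be positive with $\rho>0$. Let $k\to\infty$, $c\to\infty$ and $c=o(\log k)$. Then both $n_\to(k,c)$ and $n_\leftrightarrow(k,c)$ are $k^{\Theta(1/\log c)}$. If $\kappa=\rho^2$, in particular for the doubly symmetric binary source, then*
$$n_\to(k,c)=k^{(1+o(1))\log(1/\rho^2)/\log c}.$$

*Proof.* For the upper bound, apply Lemma 1 with $\theta=\lambda$, $r=\lfloor c/A_0\rfloor$, the largest admissible $d$, and $s=\lceil(16k)^{1/d}\rceil$. Then $s\ge d$ for large $k$, and
$$\log(rds)=\frac{\log k}{d}+O(\log c)=(1+o(1))\frac{\log(1/\rho^2)\,\log k}{\log c}.$$

In a one-way protocol, the joint laws of the message and $Y^n$ for different strings of the sender are at distance at least $2(1-2\lambda)$. Lemma 2 and Theorem 3(a) give
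$$\log k\le A(c+\log n)+\frac{\log n\,\log c}{\log(1/\kappa')}\tag{11}$$
for every $\kappa'\in(\kappa,1)$. This proves the one-way lower bounds.

For interactive protocols, we construct a finite variable $\Xi$ such that $X$ and $Y$ are independent given $\Xi$ and $P_{\Xi|XY}$ is strictly positive. Let $\Omega_1,\Omega_2$ replace a letter of $\mathcal X$, respectively $\mathcal Y$, by a uniform one with a small positive probability. By positivity of the source, $(\Omega_1^{\mathsf T})^{-1}P_{XY}\Omega_2^{-1}$ is a strictly positive probability matrix. Let $\Xi$ be a pair with this law, and obtain $X,Y$ by passing its components independently through $\Omega_1,\Omega_2$.

Append the decision to the transcript. On inputs $(m,m')$, a transcript $t$ has conditional probability $f_{m,t}(x^n)g_{m',t}(y^n)$, with both factors in $[0,1]$. The joint law of the transcript and $\Xi^n$ is therefore
$$P_{mm'}(t,\xi)=P_\Xi^n(\xi)\;\mathbb E[f_{m,t}(X^n)\mid\Xi^n=\xi]\;\mathbb E[g_{m',t}(Y^n)\mid\Xi^n=\xi].$$
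Hence $P_{mm}P_{m'm'}=P_{mm'}P_{m'm}$, which is the cut-and-paste property of [22]. For $m\ne m'$, the Cauchy–Schwarz inequality gives
$$\sum\sqrt{P_{mm}P_{m'm'}}=\sum_{\text{accept}}\sqrt{P_{mm'}P_{m'm}}+\sum_{\text{reject}}\sqrt{P_{mm}P_{m'm'}}\le2\lambda.$$
So the $2^k$ laws $P_{mm}$ are at pairwise distance at least $2(1-2\lambda)$.

These laws have the form required in Lemma 2 for the positive source $((X,Y),\Xi)$, with $\mu_{m,t}=f_{m,t}\,g_{m,t}\,P_{XY}^n$. Thus (11) holds with the constants of that source, and $\log n_\leftrightarrow=\Omega(\log k/\log c)$. ∎

**Remark 3.** The one-way lower bound uses only that different inputs of the sender are distinguished by some input of the receiver. It therefore holds for every total Boolean function whose communication matrix has $2^k$ distinct rows.

## VI. Conclusion

For positive dependent sources and MIMO slow fading channels with positive outage capacity, we determined the order of $\log\log N$ for all large $\ell$ and every number of samples. Additional samples keep helping identification after CR generation has saturated. In the ranges of Corollary 1 and Theorem 2, their value is given to first order by the maximal correlation alone.

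Three questions are not settled here:

- the exact coefficient of $\ell$ in (1);
- whether (2) holds for every source with $0<\rho<1$ in the whole range of Corollary 1;
- whether interaction changes the constant in Theorem 4.

## References

[1] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Outage common randomness capacity characterization of multiple-antenna slow fading channels," arXiv:2105.06451, 2021.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[3] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: a discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 30–36, 1989.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, pp. 225–240, 1998.

[5] R. Ahlswede and V. B. Balakirsky, "Identification under random processes," *Probl. Inf. Transm.*, vol. 32, no. 1, 1996.

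[6] H. Boche, R. F. Schaefer and H. V. Poor, "Identification capacity of correlation-assisted discrete memoryless channels: Analytical properties and representations," in *Proc. IEEE ISIT*, 2019.

[7] W. Labidi et al., "Identification codes and post-Shannon communication: Theory, architectures, and emerging applications," arXiv:2607.14666, 2026.

[8] A. Winter, "Identification via quantum channels in the presence of prior correlation and feedback," arXiv:quant-ph/0403203, 2004.

[9] M. Bavarian, D. Gavinsky and T. Ito, "On the role of shared randomness in simultaneous communication," in *Proc. ICALP*, 2014; arXiv:1508.06395.

[10] C. L. Canonne, V. Guruswami, R. Meka and M. Sudan, "Communication with imperfectly shared randomness," in *Proc. ITCS*, 2015; arXiv:1411.3603.

[11] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122, 2026.

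[12] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 752–772, 1993.

[13] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[14] E. Pardoux and P. Protter, "A two-sided stochastic integral and its calculus," *Probab. Theory Related Fields*, vol. 76, pp. 15–49, 1987.

[15] K. Gatmiry, J. Kelner and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869, 2024.

[16] S. Arora, B. Barak and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, no. 5, 2015.

[17] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, vol. 171, no. 1, pp. 295–341, 2010.

[18] B. Ghazi, P. Kamath and M. Sudan, "Decidability of non-interactive simulation of joint distributions," in *Proc. IEEE FOCS*, 2016.

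[19] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, pp. 925–939, 1976.

[20] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, pp. 702–732, 2004.
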